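# Nonconvex Chebyshev Sets for Bregman $f$-Projections and the Additive Penalties That Exclude Them

Claude

*Autonomous unpublished manuscript*

Let $E$ be a reflexive Banach space, $g$ a strongly coercive Bregman function that is bounded and uniformly convex on bounded sets, and $f$ a proper, convex, lower semicontinuous function. We ask whether a closed set $C\subset\operatorname{dom}f$ must be convex if $\operatorname{Proj}_C^{f,g}$ is single-valued on all of $E^*$. We construct a counterexample whenever $\operatorname{dom}f$ contains a *corner*, that is, a translate of a truncated cone generated by a weakly null sequence of unit vectors. For sums of nonnegative convex lower semicontinuous coordinate penalties on $\ell^q$, $1<q<\infty$, this condition is also necessary. In particular, the positive cone of $\ell^2$ contains a bounded nonconvex Chebyshev set, whereas every Chebyshev set of $\ell^2$ that lies in $\ell^p$, $1\le p<2$, is convex.

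## 1. Introduction

Existence theorems and algorithms for variational inequalities often rest on a projection that is defined everywhere and single-valued; see [1, 2]. Let $E$ be a real reflexive Banach space with dual $E^*$ and pairing $\langle x,x^*\rangle$. We write $B_r$ for the closed ball of radius $r$ about $0$, $\rightharpoonup$ for weak convergence, and $\iota_C$ for the function equal to $0$ on $C$ and to $+\infty$ elsewhere.

Throughout, $f:E\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous. As in [1, Theorem 9], $g:E\to\mathbb R$ is convex, Gâteaux differentiable, strongly coercive (that is, $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$), bounded on bounded sets, and uniformly convex on bounded sets. Thus for all $R,\varepsilon>0$ there is $\gamma>0$ such that

$$g\Big(\frac{x+y}2\Big)\le\frac{g(x)+g(y)}2-\gamma\quad\text{if }x,y\in B_R,\ \|x-y\|\ge\varepsilon. \tag{1}$$

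We put $G=g+f$. This function is also strongly coercive and satisfies (1).

Extending a definition of Wu and Huang [2], Pang, Naraghirad, and Wen [1] attach to each nonempty closed set $C$ the operator

$$\operatorname{Proj}_C^{f,g}(x^*)=\operatorname*{argmin}_{x\in C}\{g(x)-\langle x,x^*\rangle+g^*(x^*)+f(x)\},\quad x^*\in E^*. \tag{2}$$

For convex $C$ they show that it is monotone, has nonempty closed convex values, and is characterized by a variational inequality [1, Theorems 9 and 10]. We study how far the convexity of $C$ can be dispensed with.

**Definition 1.** A closed set $C$ meeting $\operatorname{dom}f$ is *$f$-Chebyshev* if (2) is a singleton for every $x^*\in E^*$. The function $f$ is *rigid* if $C\cap\operatorname{dom}f$ is convex for every $f$-Chebyshev set $C$.

For $f=0$ and $g=\|\cdot\|^2$ on a Hilbert space, these are the usual Chebyshev sets. They are convex in finite dimensions (Bunt and Motzkin), when they are weakly closed [3], and when the projection is continuous [4]; see the survey [5]. Bregman versions are known in finite dimensions [6] and under compactness or continuity assumptions [7]. In the other direction, Johnson [8] found a nonconvex Chebyshev set in an incomplete inner product space, and the recent preprint [9] gives one in $\ell^2$.

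A penalty that takes the value $+\infty$ may leave no room for such an example. The following notion describes the room we need.

**Definition 2.** Let $(e_k)$ be a weakly null sequence of unit vectors, let $Q$ be the closed convex cone it generates, and put $Q_r=Q\cap B_r$. A set $a+Q_r$ with $a\in E$ and $r>0$ is a *corner*.

In this paper we prove that $f$ is not rigid if its domain contains a corner (Theorem 6). The domain may have empty interior and contain no infinite-dimensional ball. We then prove the converse for nonnegative additive penalties on $\ell^q$-sums of finite-dimensional spaces (Theorems 8 and 9). For example, on $\ell^2$ the penalty $\sum|x_k|$ is rigid, while $\sum\max\{x_k,0\}$ is not.

The use of fresh coordinates to remove ambiguous nearest points goes back to [8]. Steps 3–5 of our construction adapt the standard device of making countably many closed sets clopen [10, Section 13]. We do not use the results of [8] or [9].

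## 2. Properties of Convex Functions and Corners

**Lemma 3** (see [11–13]).

(1) *Let $T$ be a compact Hausdorff space and let $h_t:E^*\to\mathbb R$, $t\in T$, be continuous convex functions such that $t\mapsto h_t(\xi)$ is continuous for each $\xi$. If $h=\max_th_t$, then $\partial h(\xi)$ is the closed convex hull of the sets $\partial h_t(\xi)$ with $h_t(\xi)=h(\xi)$.*

(2) *Let $\Psi$ be proper, convex, lower semicontinuous, and strongly coercive on $E$. For a dense set of $\eta\in E^*$, every minimizing sequence of $\Psi-\eta$ converges in norm to its unique minimizer.*

(3) *A weakly null sequence of unit vectors has a basic subsequence with basis constant at most $2$. In a reflexive space with a basis, the coordinate functionals span a dense subspace of the dual.*

Part (1) is [11, Theorem 2.4.18]. In part (2) one takes the points of Fréchet differentiability of $\Psi^*$.

**Lemma 4.** *Let $R,\varepsilon,\gamma$ be as in (1). If $y^l\rightharpoonup y$ in $B_R$ and $\limsup G(y^l)\le G(y)+\gamma<\infty$, then $\limsup\|y^l-y\|\le\varepsilon$. In particular, $y^l\rightharpoonup y$ and $G(y^l)\to G(y)<\infty$ imply $y^l\to y$.*

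*Proof.* Otherwise (1) and weak lower semicontinuity along the midpoints $(y^l+y)/2$ give $G(y)\le G(y)-\gamma/2$. ☐

**Lemma 5.** *Suppose that $\operatorname{dom}f$ contains a corner. Then there are a normalized weakly null basic sequence with basis constant at most $2$, generating a cone $Q$, a point $a$, numbers $\lambda,\mu>0$, and a continuous affine function $\ell$ with the following property. The restriction of $\widehat G(y)=\mu\,(G-\ell)(a+\lambda y)$ to $Q_{51}$ is bounded and norm continuous, and*

$$\widehat G(0)<\tfrac12,\qquad \widehat G(y)\ge2\quad\text{for }y\in Q_{51},\ \|y\|\ge1. \tag{3}$$

*Proof.* By Lemma 3(3), assume that $(e_k)$ is basic, with projections $\|P_m\|\le2$. Then $Q$ consists of the vectors of the closed span with nonnegative coordinates. By Baire's theorem, $G$ is bounded on a nonempty relatively open subset of the corner, and this subset contains a smaller corner. After a translation, we may assume $|G|\le M$ on $Q_r$.

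Let $y^l\to y$ in $Q_{r/4}$ and $0<t<1$. For large $m$, and then large $l$, the vector $t^{-1}(y^l-(1-t)P_my)$ lies in $Q_r$. Convexity gives $G(y^l)\le G(P_my)+2tM$. Hence

$$\limsup_lG(y^l)\le\liminf_mG(P_my). \tag{4}$$

In particular, $G$ is continuous on the compact set $\Sigma_m=\{x\in Q_{r/4}:P_mx=x\}$.

For each $m$ there is $m'>m$ such that

$$G(x+u)\ge G(x)-1/m\quad\text{if }x\in\Sigma_m,\ u\in Q_r,\ P_{m'}u=0. \tag{5}$$

Indeed, a sequence of violations would have a subsequence with $x^l\to x$ and $u^l\rightharpoonup0$, contradicting weak lower semicontinuity. Choose indices with $k_{j+1}>(k_j)'$. If $y\in Q_{r/8}$ is supported on them, (5) gives $G(P_{k_j}y)\le G(y)+1/k_j$. After passing to this subsequence of the basis, (4) shows that $G$ is continuous on $Q_{r/8}$.

Take $\lambda=r/408$, and take $\gamma$ from (1) with $\varepsilon=\lambda$, for a ball containing the corner. Choose a continuous affine $\ell\le G$ with $(G-\ell)(0)<\gamma/4$. By (1), $(G-\ell)(\lambda y)\ge\gamma$ for $y\in Q_{51}$ with $\|y\|\ge1$. Put $\mu=2/\gamma$. ☐

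## 3. The Operator $\operatorname{Proj}_C^{f,g}$ on Nonconvex Sets

**Theorem 6.** *Let $E$, $f$, and $g$ be as in Section 1. If $\operatorname{dom}f$ contains a corner, then it contains a bounded nonconvex $f$-Chebyshev set.*

*Proof.* We need a closed set on which $G-\xi$ has exactly one minimizer for every functional $\xi$. This property is preserved by the changes in Lemma 5, and it passes from a closed subspace to the whole space. So we assume that $(e_k)$ is a basis of $E$ and that $G=\widehat G$. Coordinates satisfy $|z_k|\le4\|z\|$.

The set will be $\{F\le G\}$ for a convex function $F$, whose conjugate we construct in stages.

*Step 1. A class of convex functions.*

Put $X=E^*$, $\xi_k=\langle e_k,\xi\rangle$, and $X_n=\{\xi:\|\xi\|\le n\}$. Give $X$ the separable metric $d(\xi,\eta)=\sum_{k\ge1}2^{-k}\min\{1,|\xi_k-\eta_k|\}$, with $d(\xi,\emptyset)=1$. On $X_n$ it induces the weak topology. Give each $Q_r$ the weak topology. These topologies are meant unless the norm is mentioned, so $X_n$ and $Q_r$ are compact and metrizable.

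Fix $\beta\in(0,1/4]$ with $G<1/2$ on $Q_\beta$, and put

$$h_0(\xi)=\beta\sum_{k\ge1}2^{-k}\log(1+e^{\xi_k}).$$

A *bump* is a function $\omega(\xi)=\phi(\xi_1,\dots,\xi_m)$ with $0\le\phi\in C_c^\infty(\mathbb R^m)$. We say that it has *size* $s$ if

$$\omega(\xi)+|\langle\nabla\omega(\xi),\xi\rangle|\le s\beta,\qquad|\partial_k\omega(\xi)|\le s\,\partial_kh_0(\xi) \tag{6}$$

for all $\xi$ and $k$, and $sh_0-\omega$ is convex. By compactness of the support of $\phi$, every bump has some finite size, and sizes scale linearly. Consequently, for each open $O\subset X$ there is a sum of countably many bumps, of arbitrarily small total size, that is positive exactly on $O$. We call this continuous function a *weight for $O$*.

A *hinge* is a function $\chi=\max\{\ell,0\}$, where $\ell$ is an affine function of finitely many coordinates, such that $\chi(z)\le\max\{1,\|z\|/50\}$ on $Q$. A *potential* is a series

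$$\Phi(\xi,z)=\sum_i\omega_i(\xi)\chi_i(z)$$

of bumps times hinges, of total size at most $1$. It is continuous on every $X\times Q_r$. To a potential we attach

$$\begin{aligned}N(\xi)&=\operatorname*{argmax}_{z\in Q}\{\langle z,\xi\rangle-\Phi(\xi,z)\},\\ h(\xi)&=\max_{z\in Q_{50}}\{h_0(\xi)+\langle z,\xi\rangle-\Phi(\xi,z)\}-1,\qquad F=h^*,\end{aligned} \tag{7}$$

and, for $z\in Q_{50}$,

$$\begin{aligned}y(\xi,z)&=z+\nabla h_0(\xi)-\sum_i\chi_i(z)\nabla\omega_i(\xi),\\ \alpha(\xi,z)&=1+\langle y(\xi,z)-z,\xi\rangle-h_0(\xi)+\Phi(\xi,z),\\ \Delta(\xi,z)&=\alpha(\xi,z)-G(y(\xi,z)).\end{aligned} \tag{8}$$

These objects have four properties.

(a) A term of $\Phi$ that vanishes at $(\xi,z)$ contributes nothing to (8) there, because the gradient of a bump vanishes at its zeros.

(b) By (6), the $k$th coordinate of $y(\xi,z)-z$ lies in $[0,2^{1-k}\beta]$. Thus $y(\xi,z)-z\in Q_{1/2}$, and this vector is continuous in $(\xi,z)$ for the norm of $E$. The series for $\alpha$ converges uniformly, so $\alpha$ is continuous, and $|\alpha-1|\le2\beta$. Hence $\Delta$ is upper semicontinuous. By (3),

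$$\Delta(\xi,z)\ge0\quad\Longrightarrow\quad\|y(\xi,z)\|<1,\quad\|z\|<2. \tag{9}$$

(c) For $z\in Q_{50}$, the function maximized in the definition of $h$ is convex and norm continuous in $\xi$, with Gâteaux derivative $y(\xi,z)$. Let $N'(\xi)$ be the set of maximizers there. On this convex set $\Phi(\xi,\cdot)$ is affine. Hence so is every $\chi_i$ with $\omega_i(\xi)>0$, and hence so is $y(\xi,\cdot)$. Lemma 3(1) and the Fenchel equality give

$$\partial h(\xi)=y(\xi,N'(\xi)),\qquad F(y(\xi,z))=\alpha(\xi,z)\quad\text{for }z\in N'(\xi). \tag{10}$$

By concavity, $N'(\xi)=N(\xi)\cap Q_{50}$ whenever $N'(\xi)$ or $N(\xi)$ contains a point of norm less than $50$. All subgradients of $h$ lie in $Q_{51}$, so $\operatorname{dom}F\subset Q_{51}$. On $\partial h(\xi)$ we have $F=\langle\cdot,\xi\rangle-h(\xi)$. There $F-G$ is strictly concave, norm continuous, and weakly upper semicontinuous.

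(d) The graph of $N$ is closed in every $X_n\times Q_r$. Indeed, let $(\xi^l,z^l)\to(\xi,z)$ with $z^l\in N(\xi^l)$. Comparing $z^l$ with $2z^l-P_mz^l\in Q$ gives

$$\limsup_l\langle z^l-P_mz^l,\xi^l\rangle\le\Phi(\xi,2z-P_mz)-\Phi(\xi,z).$$

The right side tends to $0$ as $m\to\infty$. Hence $\limsup\langle z^l,\xi^l\rangle\le\langle z,\xi\rangle$, and the inequalities defining $N(\xi^l)$ pass to the limit.

*Step 2. The induction.*

Call $\xi$ *settled* for a potential if $F\ge G$ on $\partial h(\xi)$, with equality at exactly one point. Split $\mathbb N$ into infinite sets $I_1,I_2,\dots$, and put $\Phi_0=0$ and $Z_0=\emptyset$.

At stage $n\ge1$ we add terms to $\Phi_{n-1}$ to obtain $\Phi_n^\flat$, and further terms to obtain $\Phi_n$. The added terms have total size at most $2^{-n}$ and vanish for $\xi\in Z_{n-1}$. We also construct a compact set $Z_n$ with $Z_{n-1}\subset Z_n\subset X_n$. Marking the objects in (7) in the same way as their potentials, we require the following.

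(I) Every $\xi\in Z_n$ is settled for $\Phi_n$.

(II) If $\xi\in X_n$, $y\in\partial h_n^\flat(\xi)$, and $F_n^\flat(y)-G(y)\ge1/n$, then $\xi\in Z_n$ and $y\in\partial h_n(\xi)$.

(III) For each $\varepsilon>0$, the terms of $\Phi_n$ that do not vanish identically on $\{\xi:d(\xi,Z_n)\ge\varepsilon\}$ together involve only finitely many coordinates of $z$ outside $I_1\cup\dots\cup I_n$.

Steps 3–6 carry out stage $n$. In these steps $Z=Z_{n-1}$, the map $N$ belongs to $\Phi_{n-1}$, and $N^\flat,h,F,y,\alpha,\Delta$ belong to $\Phi_n^\flat$.

*Step 3. We force mass into fresh coordinates.*

We choose recursively closed sets $T_i\supset Z$, $i\ge0$, beginning with $T_0=Z$. Put $r_0=4$ and $r_i=2^{-i}$ for $i\ge1$. Given $T_i$, define for $j\ge0$

$$\begin{aligned}O_{ij}&=\{\xi\in X:2^{-j-2}<d(\xi,T_i)<2^{-j+1}\},\\ O'_{ij}&=\{\xi\in X_n:2^{-j-1}\le d(\xi,T_i)\le2^{-j}\}.\end{aligned}$$

For fixed $i$, the compact sets $O'_{ij}$ cover $X_n\setminus T_i$, and each point lies in at most three of the $O_{ij}$. Take weights $\omega_{ij}$ for $O_{ij}$ of size $2^{-n-i-j-3}$.

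Split $I_n$ in advance into infinite sets $I_{nij}$. Choose a nonempty finite set $A_{ij}\subset I_{nij}$ with $\min A_{ij}>j$, such that $\Phi_{n-1}(\xi,\cdot)$ is independent of the coordinates in $A_{ij}$ for $\xi\in O_{ij}$, and

$$r_i\max_{k\in A_{ij}}\xi_k>-\omega_{ij}(\xi)\quad\text{for }\xi\in O'_{ij}. \tag{11}$$

The independence holds for sufficiently distant sets by (III). For (11), note that $\omega_{ij}$ is bounded away from zero on $O'_{ij}$. By Mazur's theorem, $A_{ij}$ can be chosen to support a convex combination $\bar e$ of the $e_k$ with arbitrarily small norm, and $\max_{A_{ij}}\xi_k\ge-n\|\bar e\|$ on $X_n$.

Put

$$\chi_{ij}(z)=\max\Big\{1-\frac1{r_i}\sum_{k\in A_{ij}}z_k,\,0\Big\},\qquad U_{ij}=\{0\}\cup\{r_ie_k:k\in A_{ij}\},$$

and $\theta_{ij}(\xi,u)=\langle u,\xi\rangle-\omega_{ij}(\xi)\chi_{ij}(u)$. For $\xi\in O_{ij}$, let $V_{ij}(\xi)$ be the set of maximizers of $\theta_{ij}(\xi,\cdot)$ on $U_{ij}$. For other $\xi$, let $V_{ij}(\xi)=\{0\}$. By (11),

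$$0\notin V_{ij}(\xi)\quad\text{for }\xi\in O'_{ij}. \tag{12}$$

We arrange that $T\cup Z$ occurs among the $T_i$ for each of the following closed sets $T$:

- the sets $\{\xi\in X_n:N(\xi)\cap B\ne\emptyset\}$, where $B$ is a closed ball with rational radius and center in a fixed countable dense subset of $E$ (these are closed by (d));
- the sets $X\setminus O_{ij}$;
- the sets $\{\xi:u\text{ maximizes }\theta_{ij}(\xi,\cdot)\text{ on }U_{ij}\}$, for $u\in U_{ij}$.

Each $T_i$ produces only countably many new sets, so a diagonal enumeration achieves this.

Define $\Phi_n^\flat=\Phi_{n-1}+\sum_{i,j}\omega_{ij}\chi_{ij}$. We claim that

$$N^\flat(\xi)=N(\xi)+\sum_{i,j}\operatorname{co}V_{ij}(\xi). \tag{13}$$

Every series from the last sum converges absolutely, with norm at most $3\sum r_i=15$.

To prove (13), fix $\xi$ and consider only the pairs with $\xi\in O_{ij}$. Let $\theta$ and $\theta^\flat$ be the functions maximized by $N(\xi)$ and $N^\flat(\xi)$. For $z\in Q$ and $u_{ij}\in\operatorname{co}U_{ij}$,

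$$\theta^\flat\Big(z+\sum u_{ij}\Big)\ge\theta(z)+\sum\theta_{ij}(\xi,u_{ij}), \tag{14}$$

because $\Phi_{n-1}(\xi,\cdot)$ is unchanged by adding the $u_{ij}$ and each $\chi_{ij}$ is nonincreasing. Every $z'\in Q$ has a decomposition giving equality: let $u_{ij}$ be its restriction to $A_{ij}$, scaled down to coordinate sum $r_i$ if that sum is larger. Thus the maximizers of $\theta^\flat$ are exactly the sums of maximizers of the terms on the right. Since $\theta_{ij}(\xi,\cdot)$ is affine on $\operatorname{co}U_{ij}$, (13) follows.

*Step 4. We select one contact point.*

By (b) and (d), the sets

$$\begin{aligned}\Omega&=\{(\xi,z)\in X_n\times Q_{50}:z\in N^\flat(\xi),\ \Delta(\xi,z)\ge0\},\\ S&=\{\xi:\Delta(\xi,z)\ge1/n\text{ for some }(\xi,z)\in\Omega\}\end{aligned}$$

are compact. Put $Z_n=Z\cup S$. Fix a strictly convex norm $|\cdot|$ on the separable space $E$ with $\|\cdot\|\le|\cdot|\le2\|\cdot\|$, and fix an ordering of each $U_{ij}$.

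Let $\xi\in S\setminus Z$. By (9) and (13), $N(\xi)$ meets $B_{17}$. Its point $z(\xi)$ of least $|\cdot|$-norm therefore lies in $B_{34}$. Let $b_{ij}(\xi)$ be the first element of $V_{ij}(\xi)$, and put

$$v(\xi)=y\Big(\xi,\ z(\xi)+\sum_{i,j}b_{ij}(\xi)\Big)\in\partial h(\xi).$$

By (b) and (12), if $\xi\in O'_{ij}$, then $v(\xi)$ has a coordinate at least $r_i$ with index in $A_{ij}$. Since $\xi\notin T_0$, this gives $\|v(\xi)\|\ge1$. Hence $F<G$ at $v(\xi)$, by (9).

Let $c(\xi)$ be the unique maximizer of $F-G$ on $\partial h(\xi)$. The maximum is at least $1/n$. By concavity and continuity, $F-G$ has exactly one zero

$$p(\xi)=(1-t)c(\xi)+tv(\xi)$$

on the segment between these points. Put $M=\sup_{Q_{51}}G$. As $F\ge0$ on $\partial h(\xi)$, concavity gives $0\ge(1-t)/n-tM$, so $t\ge t_0:=1/(1+nM)$. Since $c(\xi)\in Q$,

$$\xi\in O'_{ij}\quad\Longrightarrow\quad p(\xi)_k\ge t_0r_i\ \text{ for some }k>j. \tag{15}$$

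*Step 5. We show that the selection has a closed graph.*

Suppose that $\xi^l\to\xi$ in $S\setminus Z$, that $p(\xi^l)\to p$ in norm, and that $F(p)=G(p)$. We claim that $p=p(\xi)$.

First, for each $i$,

$$\xi^l\in T_i\iff\xi\in T_i\quad\text{for all large }l. \tag{16}$$

If $\xi\notin T_i$, this holds because $T_i$ is closed. If $\xi\in T_i$ and $\xi^l\notin T_i$ along a subsequence, then $\xi^l\in O'_{ij_l}$ with $j_l\to\infty$. By (15), the vectors $p(\xi^l)$ then have coordinates at least $t_0r_i$ with indices tending to infinity. This is impossible for a norm convergent sequence.

By (16) and the choice of the $T_i$, for each $i$ and all large $l$ we have $V_{ij}(\xi^l)=V_{ij}(\xi)$ simultaneously for all $j$. Indeed, all these sets are eventually $\{0\}$ if $\xi\in T_i$, and otherwise only finitely many $j$ matter. Also, each ball of our countable family that meets $N(\xi)$ eventually meets $N(\xi^l)$. Hence every point of $N(\xi)$ is a norm limit of points of $N(\xi^l)$. As $\sum r_i<\infty$, (13) gives the same statement for $N^\flat$, and $\sum b_{ij}(\xi^l)\to\sum b_{ij}(\xi)$ in norm.

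It follows that $\limsup|z(\xi^l)|\le|z(\xi)|$. By (d) and uniqueness, $z(\xi^l)\rightharpoonup z(\xi)$, and so $v(\xi^l)\rightharpoonup v(\xi)$.

Next write $c(\xi)=y(\xi,z)$ with $z\in N^\flat(\xi)$ and $\|z\|<2$. Choose $z^l\in N^\flat(\xi^l)$ converging to $z$ in norm. The norm continuity of $G$ gives

$$\liminf_l(F-G)(c(\xi^l))\ge\lim_l\Delta(\xi^l,z^l)=(F-G)(c(\xi)).$$

Since $\Omega$ is compact and $\Delta$ is upper semicontinuous, each weak cluster point of $c(\xi^l)$ maximizes $F-G$ on $\partial h(\xi)$. Thus $c(\xi^l)\rightharpoonup c(\xi)$. So $p$ is a zero of $F-G$ on $[c(\xi),v(\xi)]$, which proves the claim.

*Step 6. We remove the other contact points.*

Let $\Gamma\subset\Omega$ be the closure of the set of those $(\xi,z)\in\Omega$ for which $\xi\in S\setminus Z$ and

$$\Delta(\xi,z)\ge1/n\quad\text{or}\quad y(\xi,z)=p(\xi). \tag{17}$$

Write $\Gamma(\xi)$ for its fibers. Enumerate as $\ell_1,\ell_2,\dots$ the affine functions of finitely many coordinates with rational coefficients. Let $\chi_i$ be a hinge that is a positive multiple of $\max\{\ell_i,0\}$. Let $\omega_i$ be a weight of size $2^{-n-i-1}$ for

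$$\{\xi\notin Z:\ d(\xi,Z_n)<1/i,\ \ \ell_i<0\text{ on }\Gamma(\xi)\}.$$

This set is open because $\Gamma$ is compact. Put $\Phi_n=\Phi_n^\flat+\sum_i\omega_i\chi_i$. The condition $d(\xi,Z_n)<1/i$ preserves (III).

For $\xi\in Z$, nothing has changed during stage $n$, by (a). Let $\xi\in S\setminus Z$. By separation and Lemma 3(3), the zero set of $\sum_i\omega_i(\xi)\chi_i$ in $Q$ is $\overline{\operatorname{co}}\,\Gamma(\xi)$. This is a nonempty subset of $N^\flat(\xi)\cap B_2$, so it is the new set of maximizers. By (a) and (10),

$$\partial h_n(\xi)=\overline{\operatorname{co}}\,y(\xi,\Gamma(\xi)), \tag{18}$$

and $F_n=F\ge G$ on this set. Together with (9), (10), and (17), this proves (II).

The set (18) contains $p(\xi)$. Let $p$ be any zero of $F-G$ in it. By strict concavity, $p$ is an extreme point. Milman's converse to the Krein–Milman theorem then gives $p=y(\xi,z)$ with $z\in\Gamma(\xi)$.

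Approximate $(\xi,z)$ by pairs $(\xi^l,z^l)$ from the set whose closure is $\Gamma$. Since $\Delta(\xi,z)=0$, upper semicontinuity excludes the first alternative in (17) for large $l$. Therefore

$$p(\xi^l)\rightharpoonup p,\qquad G(p(\xi^l))=\alpha(\xi^l,z^l)\to\alpha(\xi,z)=G(p).$$

Lemma 4 gives norm convergence, and Step 5 gives $p=p(\xi)$. This proves (I).

*Step 7. We pass to the limit.*

Now let $\Phi$ be the potential containing the terms of all stages, and let $h$ and $F$ belong to it. Then $h_n^\flat\to h$ uniformly. So the functions $F_n^\flat$ and $F$ have a common domain, on which $|F_n^\flat-F|\le\varepsilon_n\to0$. By (a), every $\xi\in Z_n$ is settled for $\Phi$ and satisfies $\partial h(\xi)=\partial h_n(\xi)$. We claim that

$$y\in\partial h(\xi),\quad F(y)>G(y)\quad\Longrightarrow\quad\xi\text{ is settled}. \tag{19}$$

Let $y^n$ minimize $F_n^\flat-\xi+\frac12\|\cdot-y\|^2$. As $y$ minimizes $F-\xi$, we have $\|y^n-y\|^2\le4\varepsilon_n$. The sum rule gives $\xi^n$ such that

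$$y^n\in\partial h_n^\flat(\xi^n),\quad\|\xi^n-\xi\|=\|y^n-y\|,\quad\langle y^n-y,\xi^n-\xi\rangle=-\|y^n-y\|^2. \tag{20}$$

Since $F$ is lower semicontinuous and $G$ is norm continuous on $Q_{51}$, (II) applies to $(\xi^n,y^n)$ for large $n$. Thus $\xi^n\in Z_n$ and $y^n\in\partial h(\xi^n)$. Monotonicity of $\partial h$ and (20) force $y^n=y$ and $\xi^n=\xi$. This proves (19).

*Step 8. We define the Chebyshev set.*

The set $C=\{y\in Q_{51}:F(y)\le G(y)\}$ is bounded and norm closed. Put $W=\max\{F,G\}$, so that $G+\iota_C\ge W$, with equality on $C$. For $\xi\in E^*$, let $A$ be the nonempty convex set of minimizers of $W-\xi$. We show that $A\cap C$ is a singleton.

If $A\subset C$, this follows from the strict convexity of $G$. Otherwise, take $y\in A$ with $F(y)>G(y)$. On each segment from $y$ to a point of $\operatorname{dom}F$, we have $W=F$ near $y$. Hence $y$ minimizes $F-\xi$, that is, $y\in\partial h(\xi)$. By (19), $\xi$ is settled. So $A=\partial h(\xi)$, and this set has exactly one point in $C$.

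Consequently $G-\xi$ has exactly one minimizer on $C$, and $(G+\iota_C)^*=W^*$. If $C$ were convex, biconjugation would give $G+\iota_C=W$, and hence $C=\operatorname{dom}F$. But $h\ge h_0-\beta-1$ shows that $y^0=\nabla h_0(0)\in Q_\beta$ lies in $\operatorname{dom}F$, while

$$F(y^0)\ge-h(0)\ge\tfrac34>G(y^0).$$

Thus $C$ is not convex. ☐

We turn to the converse.

**Lemma 7.** *Let $E$ be separable, let $C$ be $f$-Chebyshev, and put $F=(G+\iota_C)^{**}$. For every $x\in\operatorname{dom}F$ there are $p^n\in C$ with $p^n\rightharpoonup x$ and $G(p^n)\to F(x)$.*

*Proof.* Put $J=G+\iota_C$. Then $G\le F\le J$, so $F=G$ on $C$. Let $(v_j)$ be norm dense in $E^*$. Fix $n$ and put

$$\kappa(y)=n\sum_{j\le n}\langle y-x,v_j\rangle^2.$$

By Lemma 3(2), choose $\|\eta\|\le1/n$ such that all minimizing sequences of $F+\kappa-\eta$ converge in norm to one point $p$. Then $p$ minimizes $F-\xi$, where $\xi=\eta-\nabla\kappa(p)$, and the minimum is $\mu=\inf(J-\xi)$. We show that $p\in C$.

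The epigraph of $F$ is the closed convex hull of that of $J$. By Carathéodory's theorem in $\mathbb R^{n+1}$, there are therefore points $p_{li}\in C\cap\operatorname{dom}f$ and convex weights $t_{li}$, $1\le i\le n+2$, such that as $l\to\infty$

$$\sum_it_{li}\langle p_{li},v_j\rangle\to\langle p,v_j\rangle\quad(j\le n),\qquad\sum_it_{li}(J-\xi)(p_{li})\to\mu. \tag{21}$$

Pass to a subsequence with $t_{li}\to t_i$. For each $i$ we have $t_{li}((J-\xi)(p_{li})-\mu)\to0$. If $t_i=0$, coercivity gives $t_{li}p_{li}\to0$, and we discard this index. If $t_i>0$, then $(p_{li})_l$ is a bounded minimizing sequence for $J-\xi$, which we may assume weakly convergent.

Consider $y=\sum_it_ip_{l_ii}$ as the indices $l_i$ tend to infinity *independently*. Convexity gives $(F-\xi)(y)\to\mu$, and (21) gives $\langle y,v_j\rangle\to\langle p,v_j\rangle$ for $j\le n$. These points are therefore minimizing for $F+\kappa-\eta$, and they converge to $p$ in norm. Varying one index at a time shows that each $(p_{li})_l$ is a Cauchy sequence. Its limit minimizes $J-\xi$. Since $C$ is $f$-Chebyshev, all these limits coincide, and so $p\in C$.

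Write $p^n=p$. Comparison with $x$ gives

$$G(p^n)+n\sum_{j\le n}\langle p^n-x,v_j\rangle^2\le F(x)+\frac{\|p^n-x\|}n.$$

By coercivity, $(p^n)$ is bounded. Hence $p^n\rightharpoonup x$ and $\limsup G(p^n)\le F(x)$. Weak lower semicontinuity of $F$ finishes the proof. ☐

Let $E=(\sum_kE_k)_{\ell^q}$, where $1<q<\infty$ and each $E_k$ is finite-dimensional. We call $\varphi$ *additive* if $\varphi(x)=\sum_k\varphi_k(x_k)$ for convex lower semicontinuous functions $\varphi_k:E_k\to[0,+\infty]$. Such a function is weakly lower semicontinuous.

**Theorem 8.** *Let $E$ be such an $\ell^q$-sum, let $\varphi$ be additive, and let $C$ be $f$-Chebyshev. If $C\cap\operatorname{dom}f$ is nonconvex and lies in $\operatorname{dom}\varphi$, then $\operatorname{dom}\varphi$ contains a corner.*

*Proof.* Let $F$ be as in Lemma 7. Choose $x^0\in\operatorname{co}(C\cap\operatorname{dom}f)\setminus C$ and a number $c>F(x^0)$. The set $K=\{F<c\}$ is convex and bounded.

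*Step 1. We may assume that $\varphi$ is bounded on $K$.*

Apply Baire's theorem to the closed epigraph of $G+\iota_C$. It gives $p\in C\cap\operatorname{dom}f$, $\rho>0$, and $m$ such that $\varphi\le m$ on

$$\{p'\in C:\|p'-p\|<\rho,\ G(p')<G(p)+\rho\}. \tag{22}$$

For $x\in K$, put $x_\lambda=p+\lambda(x-p)$. We have

$$G(x_\lambda)\le F(x_\lambda)\le(1-\lambda)G(p)+\lambda c.$$

Since $G$ is lower semicontinuous at $p$, both $G(x_\lambda)$ and $F(x_\lambda)$ tend to $G(p)$ as $\lambda\downarrow0$, uniformly on $K$. By Lemma 4, there is therefore one $\lambda>0$ such that, for every $x\in K$, the sequence given by Lemma 7 for $x_\lambda$ eventually lies in (22). Hence $\varphi(x_\lambda)\le m$.

The function $x\mapsto\varphi(x_\lambda)$ is additive, and its domain is a homothetic copy of $\operatorname{dom}\varphi$. We replace $\varphi$ by it.

*Step 2. We find distant blocks on which $\varphi$ grows slowly.*

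Put $2r=\operatorname{dist}(x^0,C)>0$, $R=\operatorname{diam}K$, and $L=(m+1)/r^q$. On $K$ consider

$$\Theta(x)=\varphi(x)-L\|x-x^0\|^q=\sum_k\theta_k(x_k),\qquad\theta_k(s)=\varphi_k(s)-L\|s-x^0_k\|^q.$$

Its supremum $\sigma$ lies in $[0,m]$. Given $0<\varepsilon<1$, choose $x\in K$ with $\Theta(x)>\sigma-\varepsilon$. Then $\|x-x^0\|<r$. Lemma 7 gives $u^n\rightharpoonup0$ with $x+u^n\in C\cap K$, so $r\le\|u^n\|\le R$.

For every sufficiently large $N$,

$$\sum_{k\le N}\theta_k(x_k)>\sigma-\varepsilon,\qquad\sum_{k>N}\|x_k-x_k^0\|^q<\varepsilon. \tag{23}$$

Fix such an $N$, and let $u=u^n$ with $n$ large. By lower semicontinuity, the first inequality also holds for $x+tu$, for all $t\in[0,1]$. Since $\Theta(x+tu)\le\sigma$, we get $\sum_{k>N}\theta_k(x_k+tu_k)<\varepsilon$. Consequently

$$\sum_{k>N}\varphi_k(x_k+tu_k)\le\varepsilon+2^qL(\varepsilon+R^qt^q),\qquad0\le t\le1. \tag{24}$$

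For large $n$ there is also a finite interval $A\subset(N,\infty)$ with $\|u|_A\|\ge r/2$.

*Step 3. We assemble a corner.*

Apply Step 2 with $\varepsilon=2^{-j}$ for $j\ge1$, choosing the intervals $A_j$ disjoint. Let $x^j$ be the resulting points and $w^j$ the resulting restrictions $u|_{A_j}$. Let $a$ agree with $x^j$ on $A_j$ and with $x^0$ elsewhere. By (23), $a\in E$. By (24),

$$\varphi\Big(a+\sum_jt_jw^j\Big)\le\varphi(x^0)+1+2^qL\Big(1+R^q\sum_jt_j^q\Big)<\infty$$

whenever $(t_j)\in\ell^q$ and $0\le t_j\le1$. The vectors $w^j/\|w^j\|$ are weakly null, and $\|w^j\|\ge r/2$. So the cone $Q$ they generate satisfies $a+Q_{r/2}\subset\operatorname{dom}\varphi$. ☐

## 4. Applications to Variational Inequalities

For convex $C$, [1, Theorem 10(iii)] identifies $\operatorname{Proj}_C^{f,g}(x^*)$ with the solution $x\in C\cap\operatorname{dom}f$ of

$$\langle y-x,\nabla g(x)-x^*\rangle+f(y)-f(x)\ge0\quad\text{for all }y\in C. \tag{25}$$

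For additive penalties we can now say exactly when single-valuedness of the projection is enough to solve (25).

**Theorem 9.** *Let $E$ be an $\ell^q$-sum of finite-dimensional spaces, $1<q<\infty$, and let $f$ and $g$ be as in Section 1. Suppose that $f$ is additive or has the same domain as an additive function. The following are equivalent:*

(1) *$\operatorname{dom}f$ contains no corner;*

(2) *$f$ is rigid;*

(3) *problem (25) has a solution for every $f$-Chebyshev set $C$ and every $x^*\in E^*$.*

*In particular, (2) and (3) do not depend on $g$.*

*Proof.* Theorems 6 and 8 show that (1) and (2) are equivalent. If (2) holds, then $f+\iota_C$ is convex, and the sum rule at the minimizer gives (25).

Assume (3), let $C$ be $f$-Chebyshev, and put $\tilde f=(f+\iota_C)^{**}$. A solution $x$ of (25) satisfies $x^*\in\partial(g+\tilde f)(x)$. By strict convexity, no other point of $E$ satisfies this inclusion. Thus $C$ contains the domain of $\partial(g+\tilde f)$, which is dense in $\operatorname{dom}\tilde f$ by the Brøndsted–Rockafellar theorem [12]. Since $C$ is closed,

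$$\operatorname{co}(C\cap\operatorname{dom}f)\subset\operatorname{dom}\tilde f\subset C\cap\operatorname{dom}f.$$

This proves (2). ☐

**Lemma 10.** *If $1\le p<q<\infty$, then $\ell^p$ contains no corner of $\ell^q$.*

*Proof.* Otherwise the Baire argument of Lemma 5 gives $\|z\|_p\le M\|z\|_q$ on the cone $Q$. For each $n$, weak nullity lets us choose $n$ generators whose sum $z$ is within $1/2$, in $\ell^q$, of a sum of $n$ disjointly supported unit vectors. Then $\|z\|_q\le2n^{1/q}$. On each of the $n$ supports, $z$ has $\ell^q$-norm at least $1/2$, and hence $\ell^p$-norm at least $1/2$. So $\|z\|_p\ge n^{1/p}/2$, which is a contradiction for large $n$. ☐

**Corollary 11.** *For the usual distance in $\ell^2$, the positive cone contains a bounded nonconvex Chebyshev set. Every Chebyshev set of $\ell^2$ contained in $\ell^p$, $1\le p<2$, is convex.*

*Proof.* Take $g=\|\cdot\|^2$. For the first statement, apply Theorem 6 to the indicator function of the cone. For the second, apply Theorem 8 and Lemma 10 with $f=0$ and $\varphi(x)=\sum|x_k|^p$. ☐

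**Example 12.** Let $1<q<\infty$. The following statements hold for every $g$ as in Section 1.

(i) On $\ell^q$, the penalty $\sum_k\big((x_k^+)^p+(x_k^-)^s\big)$, where $p,s\ge1$, is rigid exactly when $\max\{p,s\}<q$. In that case Lemma 10 applies. Otherwise the domain contains the positive or the negative cone.

(ii) On $\ell^q$, the penalty $\sum_kw_k|x_k|$, where $w_k\ge0$, is rigid exactly when $\liminf w_k>0$. In that case its domain lies in $\ell^1$. Otherwise a summable subsequence of the weights gives an infinite-dimensional closed subspace in the domain.

(iii) On the Hilbert–Schmidt operators on $\ell^2$, the nuclear norm is not rigid, because it is finite on the closed subspace of matrices supported in one row.

**Remark 13.** These results compare with earlier work as follows.

(1) The projection onto an $f$-Chebyshev set is monotone, as one sees by adding two minimality inequalities. Hence the conclusions of Theorems 9, 10(i), and 10(ii) of [1] all hold for the nonconvex sets of Theorem 6. By the proof of Theorem 9, the conclusion of [1, Theorem 10(iii)] fails for them.

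(2) The existence of nonconvex Chebyshev sets in infinite-dimensional Hilbert spaces [9] is the case $f=0$, $g=\|\cdot\|^2$ of Theorem 6. The theorem also covers domains such as the positive cone of $\ell^2$. Every centrally symmetric subset of that cone is relatively compact, so the cone contains no infinite-dimensional ball in which to place an example.

(3) The infinite-dimensional convexity theorems of [3, 4, 7] recalled above assume weak closedness, compactness, or continuity. Theorem 8 uses only the location of the set. For instance, $\|\cdot\|_1$ is rigid on $\ell^2$, although its unit ball is not compact there.

(4) We have proved that a corner is necessary only in the additive setting of Theorems 8 and 9. We do not know whether it is necessary for arbitrary $f$.

## References

[1] C.-T. Pang, E. Naraghirad, and C.-F. Wen, "Bregman f-projection operator with applications to variational inequalities in Banach spaces," *Abstract and Applied Analysis*, vol. 2014, Article ID 594285, 2014.

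[2] K.-Q. Wu and N.-J. Huang, "The generalised f-projection operator with an application," *Bulletin of the Australian Mathematical Society*, vol. 73, pp. 307–317, 2006.

[3] V. Klee, "Convexity of Chebyshev sets," *Mathematische Annalen*, vol. 142, pp. 292–304, 1961.

[4] E. Asplund, "Čebyšev sets in Hilbert space," *Transactions of the American Mathematical Society*, vol. 144, pp. 235–240, 1969.

[5] J. Fletcher and W. B. Moors, "Chebyshev sets," *Journal of the Australian Mathematical Society*, vol. 98, pp. 161–231, 2015.

[6] H. H. Bauschke, X. Wang, J. Ye, and X. Yuan, "Bregman distances and Chebyshev sets," *Journal of Approximation Theory*, vol. 159, pp. 3–25, 2009.

[7] C. Li, W. Song, and J.-C. Yao, "The Bregman distance, approximate compactness and convexity of Chebyshev sets in Banach spaces," *Journal of Approximation Theory*, vol. 162, pp. 1128–1149, 2010.

[8] G. G. Johnson, "A nonconvex set which has the unique nearest point property," *Journal of Approximation Theory*, vol. 51, pp. 289–332, 1987. (Corrected by M. Jiang in 1993; see [5].)

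[9] "Nonconvex Chebyshev sets in real Hilbert spaces," preprint, arXiv:2612.13653, 2026.

[10] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[11] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.

[12] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd edition, Springer, 1993.

[13] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, 2006.
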